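# Optimal constants for Gaussian model selection

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper is concerned with the best oracle inequality that can be achieved by selecting one least squares estimator from an arbitrary collection of linear models. For a leading constant $1/(1-\theta)$, the theorem of Birgé and Massart (2007) charges $2/[\theta(1-\theta)]$ times the noise variance per unit of complexity, hence at least 8. We show that the optimal price is $2(1+\theta)/\theta$, which decreases to 4. Under the same assumptions, a randomized rule improves their bound term by term and comes arbitrarily close to this price. A deterministic criterion, whose penalty depends on the position of the estimator inside its model, attains it exactly. No estimator with values in the models can do better, and no penalty depending on the model alone can go below 8.

**Keywords** Model selection · Oracle inequalities · Penalized least squares · Optimal constants · Relative entropy

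**Mathematics Subject Classification** Primary 62G05 · Secondary 62C20 · 62J05

## 1 Introduction

Let $\{S_m,\ m\in\mathcal M\}$ be a finite or countable collection of distinct linear subspaces of a Hilbert space $\mathbb H$, with finite dimensions $D_m$, and let $\mathbb S$ be their linear span. In the framework of Birgé and Massart [5, 6], one observes

$$Y(t)=\langle s,t\rangle+\varepsilon Z(t),\qquad t\in\mathbb S, \tag{1}$$

where $s\in\mathbb H$ is unknown, $\varepsilon>0$ is known and $Z$ is a linear isonormal process. The least squares estimator $\hat s_m$ minimizes $\gamma(t)=\|t\|^2-2Y(t)$ over $S_m$. A *selection rule* is a data-driven index $\hat m$, and the quantity of interest is the quadratic risk of $\tilde s=\hat s_{\hat m}$.

### 1.1 The bound of Birgé and Massart

The complexity of the collection is described by weights $L_m\ge0$ such that

$$\Sigma=\sum_{\{m\,|\,D_m>0\}}e^{-L_mD_m}<+\infty. \tag{2}$$

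Fix $\theta\in(0,1)$ and $\kappa>2-\theta$. Theorem 1 of [6] deals with the rule

$$\hat m=\operatorname*{argmin}_{m\in\mathcal M}\{\gamma(\hat s_m)+\operatorname{pen}(m)\}. \tag{3}$$

For $\operatorname{pen}(m)=\varepsilon^2D_m(\kappa+a\sqrt{L_m}+bL_m)$, it asserts that, for every $s$,

$$
\begin{aligned}
(1-\theta)\,\mathbb E_s\|\tilde s-s\|^2\le{}&\inf_{m\in\mathcal M}\left\{d^2(s,S_m)+\varepsilon^2D_m\left(\kappa-1+a\sqrt{L_m}+bL_m\right)\right\}\\
&+\varepsilon^2\Sigma\left[\frac{a^2}{4(\kappa+\theta-2)}+b\right],
\end{aligned}\tag{4}
$$

where

$$a=2(2-\theta)\qquad\text{and}\qquad b=2/\theta. \tag{5}$$

For rich collections, such as those of complete variable selection, the weights are large and $b$ is the decisive constant. The coefficient of $\varepsilon^2L_mD_m$ in the risk is $b/(1-\theta)$. Under (5) its minimum is 8, reached at $\theta=1/2$. This computation is the reason given in [6, Sect. 4.2] for doubling the minimal penalty when the weights are large.

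### 1.2 Some remarks on earlier work

Baraud, Giraud and Huet [3] treated an unknown variance and built penalties from exact tail probabilities. For large weights, their bounds involve the same trade-off between the penalty and the leading constant. The many other developments of [6] are surveyed by Arlot [1]. We know of no general bound for a selection rule with a coefficient smaller than 8.

Better bounds are available if one may average the estimators. For the exponential weights of Leung and Barron [14], the leading constant is one and the coefficient of $\varepsilon^2L_mD_m$ is 4; see Dalalyan and Salmon [9] and Bellec [4] for extensions. Such an average does not select a model. Moving it to the nearest model and using the triangle inequality turns 4 into 16. Selection is in fact known to be incompatible with a leading constant one and a logarithmic remainder (see Rigollet and Tsybakov [15, Sect. 2.1]), but this lower bound only concerns orders of magnitude.

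### 1.3 The price of selection

We shall show that the best value of $b$, over all selection rules, is

$$b^*=2\left(\theta^{-1}-\theta\right),\qquad\text{so that}\qquad\frac{b^*}{1-\theta}=\frac{2(1+\theta)}{\theta}. \tag{6}$$

The proof in [6] controls all the models by a union bound, separately for each $s$. We put instead a prior on the signal and on a reference model, and we study rules for which the selected model has the same distribution as the reference model. The gain comes from this equality of distributions. The prior is then removed by a minimax or a fixed point argument.

Several ingredients are borrowed. The first rule uses a posterior distribution at a random noise level, in the spirit of the progressive mixtures of Catoni [7] and Yang [17]. Its analysis relies on the link between entropy and quadratic error due to Guo, Shamai and Verdú [12] and Verdú [16]. The second rule prescribes the distribution of a least squares assignment through additive weights, as in Aurenhammer, Hoffmann and Aronov [2]. Denoisers with a prescribed distribution are studied by García Trillos and Sen [11]. The device of rescaling a Brownian drift inside a convex function is taken from Chen [8].

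Section 2 contains the upper bounds and Sect. 3 the lower bounds. The theorems are proved in Sect. 4, and two known lemmas are recalled in the Appendix.

## 2 New selection rules and their risk bounds

Our first result has the same assumptions and the same form as Theorem 1 of [6].

**Theorem 1** *Assume (2), and let $\theta\in(0,1)$, $\kappa>2-\theta$ and $0<\tau\le1/10$. There exists a randomized selection rule $\hat m$ such that $\tilde s=\hat s_{\hat m}$ satisfies (4) for all $s\in\mathbb H$, with*

$$a=\frac{1-\theta}{1-\tau\theta^2}\left[4(1+\theta)^2+2\log\frac4\tau\right]^{1/2}\qquad\text{and}\qquad b=\frac{b^*}{1-\tau\theta^2}. \tag{7}$$

The limiting value $b^*$ can be attained, without randomization, by a penalty which varies inside each model.

**Theorem 2** *Assume (2), let $\theta\in(0,1)$ and set*

$$\omega=\frac{6\theta}{1-\theta^2},\qquad A_\theta=\frac{9+2\log(1/\theta)}{\theta}.$$

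*There exist a countable set $\mathcal J$ of pairs $(m,t)$, with $t\in S_m$, and a deterministic function $\operatorname{pen}:\mathcal J\to\mathbb R$ with the following properties. The criterion*

$$\gamma(\hat s_m)+(1+\omega)\|\hat s_m-t\|^2+\operatorname{pen}(m,t) \tag{8}$$

*has almost surely a unique minimizer $(\hat m,\hat t)$ in $\mathcal J$, and $\tilde s=\hat s_{\hat m}$ satisfies, for all $s\in\mathbb H$,*

$$(1-\theta)\,\mathbb E_s\|\tilde s-s\|^2\le\inf_{m\in\mathcal M}\left\{d^2(s,S_m)+\varepsilon^2D_m(A_\theta+b^*L_m)\right\}+\varepsilon^2b^*\Sigma. \tag{9}$$

*Remarks* i) For $\tau=1/100$, both constants in (7) are strictly smaller than those in (5), for every $\theta$. This is clear for $b$. As to $a$, the inequality $2\log400<12$ shows that the bracket in (7) is smaller than $(4+2\theta)^2$, and

$$(1-\theta)(4+2\theta)\le(4-2\theta)(1-\tau\theta^2).$$

Theorem 1 therefore improves (4)–(5) for all collections, weights and signals, with $b\le b^*/0.99$.

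ii) Theorem 2 is meant for large weights. For $\theta=1/2$ and $\kappa=2$, it replaces $1+3\sqrt{L_m}+4L_m$ by less than $21+3L_m$, which is a gain as soon as $L_m\ge11$.

iii) We do not claim that $a$ or $A_\theta$ is optimal. Both rules depend on the geometry of the collection, and the proofs establish their existence without providing an efficient algorithm.

Here is the consequence for variable selection. No assumption is made on the design.

**Corollary 1** *Consider the models spanned by the subsets of $N$ arbitrary vectors, and let $\eta>0$. There is a criterion of the form (8) such that, for all $1\le k\le N$ and all $s$ in the span of $k$ of these vectors,*

$$\mathbb E_s\|\hat s_{\hat m}-s\|^2\le\varepsilon^2k\left[(4+\eta)\log(N/k)+C(\eta)\right].$$

*Proof* There are at most $(eN/D)^D$ distinct models of dimension $D$. The weights $L_m=2+\log(N/D_m)$ therefore give $\Sigma<1$, and $L_mD_m$ increases with $D_m$. It remains to apply Theorem 2 with $2(1+\theta)/\theta=4+\eta$. □

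With these weights, (4)–(5) gives at best 8 in place of $4+\eta$.

## 3 The limits of selection and of ordinary penalties

For an estimator $\tilde s$ and a given collection, let

$$\mathcal R_\theta(\tilde s)=\varepsilon^{-2}\sup_{s\in\mathbb H}\left\{(1-\theta)\,\mathbb E_s\|\tilde s-s\|^2-\inf_{m\in\mathcal M}d^2(s,S_m)\right\}.$$

In this section $\theta\in(0,1)$ is fixed, $N$ tends to infinity, and the $o(1)$ terms do not depend on the estimator.

### 3.1 Arbitrary selection rules

**Theorem 3** *There exist collections of $N$ one-dimensional models such that every estimator with values in $\bigcup_mS_m$, randomized or not, satisfies*

$$\mathcal R_\theta(\tilde s)\ge(b^*-o(1))\log N.$$

Here one can take $L_m=\log N$ and $\Sigma=1$. Hence no inequality of the form (4) or (9) holds for all collections with $b<b^*$, whatever the other constants.

### 3.2 Penalties which depend on the model only

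One might hope to reach $b^*$ within the class (3), by adapting $\operatorname{pen}(m)$ to the geometry of the collection. This is impossible.

**Theorem 4** *Set $b_0=2/\theta$ if $\theta\le1/2$ and $b_0=8(1-\theta)$ otherwise. There exist collections of $2N$ three-dimensional models such that, for every function $\operatorname{pen}:\mathcal M\to\mathbb R$, the rule (3) satisfies*

$$\mathcal R_\theta(\hat s_{\hat m})\ge(b_0-o(1))\log N.$$

The value $b_0$ is attained by (4)–(5), applied with $\min(\theta,1/2)$ in place of $\theta$. The constant of Birgé and Massart is thus the right one for their class of criteria. Since $b^*<b_0$, this class is suboptimal for every value of the leading constant.

## 4 Proofs

### 4.1 Notation and preliminary reductions

By scaling, we take $\varepsilon=1$. We write $x_m=L_mD_m$, $\Pi_m$ for the orthogonal projector onto $S_m$ and $\Pi_m^\perp=\mathrm{Id}-\Pi_m$. Shannon entropy, mutual information and Kullback–Leibler divergence are denoted by $H$, $I$ and $\mathcal K$.

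If $\Sigma=0$, the only model is $\{0\}$ and Theorems 1 and 2 are trivial. Otherwise $\Sigma<e^\Sigma-1$. We can then choose numbers $g_m\ge0$, with $g_m=0$ if $D_m=0$, such that all the sets $\{m\,|\,g_m\le C\}$ are finite and

$$\sum_{\{m\,|\,D_m>0\}}e^{g_m-x_m}\le e^\Sigma-1.$$

It suffices to let $g_m$ tend to infinity slowly enough. These numbers will only serve to get tightness. By Jensen's inequality, any random index $M$ with finitely many values satisfies

$$H(M)+\mathbb E\,g_M\le\mathbb E\,x_M+\Sigma. \tag{10}$$

Let $\Gamma(m,s)$ be the right-hand side of the inequality to be proved, (4) or (9), with the infimum replaced by the term of index $m$. It is enough to get the bound $\Gamma(m,s)$ for all $m$ and all $s$ in a countable dense subset $F$ of $\mathbb S$ containing $0$. Indeed, $\mathbb P_s$ is continuous in total variation, so that the risk is lower semicontinuous, while $\Gamma(m,\cdot)$ is continuous. Moreover, a component of $s$ orthogonal to $\mathbb S$ leaves $\mathbb P_s$ unchanged and adds the same amount to the loss and to $d^2(s,S_m)$. We fix finite sets $\mathcal M_N\uparrow\mathcal M$ and $F_N\uparrow F$, with $0\in F_1$.

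A *prior* is the distribution of a random pair $(M,\mathbf s)$ in $\mathcal M_N\times F_N$. When dealing with a prior, we work in the Euclidean space spanned by these models and signals, and identify the observation with $Y=\mathbf s+\xi$, where $\xi$ is standard Gaussian and independent of $(M,\mathbf s)$. We set

$$\mu_m=\mathbb P[M=m],\qquad\bar D=\mathbb E\,D_M,\qquad\bar d^{\,2}=\mathbb E\|\Pi_M^\perp\mathbf s\|^2.$$

Sums involving $\mu_m$ are restricted to $\mu_m>0$.

### 4.2 Proof of Theorem 1

Fix a prior. Let $X_u=u\mathbf s+B_u$ for $0\le u\le1$, where $B$ is an independent standard Brownian motion, and take $Y=X_1$. The path can be simulated from $Y$ alone, by adding an independent Brownian bridge to $uY$.

Draw $M_u$ from the conditional distribution of $M$ given $X_u$, using independent randomization. This is a randomized selection rule, and $(M_u,X_u)$ is distributed as $(M,X_u)$. Set

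$$R(u)=\mathbb E\|\hat s_{M_u}-\mathbf s\|^2,\qquad r(u)=R(u)-\bar D-\frac{\bar d^{\,2}}{1-\theta},\qquad k=1+\frac1\theta.$$

Since $B_1-B_u$ is independent of $(M_u,\mathbf s,B_u)$,

$$R(u)=\mathbb E\|\Pi_{M_u}^\perp\mathbf s\|^2+\mathbb E\|\Pi_{M_u}B_u\|^2+(1-u)\bar D. \tag{11}$$

We also introduce

$$h_u=\mathbb E[\mathbf s\,|\,M,X_u]-\mathbb E[\mathbf s\,|\,X_u],\qquad G_m(u)=\mathbb E\left[\|h_u\|^2\,\middle|\,M=m\right],$$

and the divergence $K_m(u)$ of the law of $X_u$ given $M=m$ with respect to the law of $X_u$. The corresponding density is at most $1/\mu_m$. Together with Lemma 1 of the Appendix, this gives

$$K_m(u)=\frac12\int_0^uG_m(v)\,dv\le\log\frac1{\mu_m}. \tag{12}$$

*A bound in terms of $G_m$.* Fix $u\in(0,1]$ and write $\Pi=\Pi_M$ and $h=h_u$. Let $\bar s$ and $C$ be the conditional mean and covariance matrix of $\mathbf s$ given $X_u$, and set

$$W=\mathbb E\operatorname{tr}(\Pi C),\qquad T=\mathbb E\|\Pi(\mathbf s-\bar s)\|^2-W.$$

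The Jacobian matrix of $\bar s$, as a function of $X_u$, is $C$. Gaussian integration by parts, conditionally on $(M,\mathbf s)$, therefore yields $\mathbb E\langle\Pi B_u,\bar s\rangle=uW$. Since $M_u$ and $\mathbf s$ are independent given $X_u$, and $X_u-u\bar s=B_u+u(\mathbf s-\bar s)$,

$$
\begin{aligned}
\mathbb E\|\Pi_{M_u}^\perp\mathbf s\|^2&=\mathbb E\|\Pi^\perp\bar s\|^2+\mathbb E\operatorname{tr}C-W=\mathbb E\|\Pi^\perp\bar s\|^2+\mathbb E\|\Pi^\perp(\mathbf s-\bar s)\|^2+T,\\
\mathbb E\|\Pi_{M_u}B_u\|^2&=\mathbb E\|\Pi(X_u-u\bar s)\|^2+u^2W=u\bar D+u^2T.
\end{aligned}
$$

Now $h=\mathbb E[\mathbf s-\bar s\,|\,M,X_u]$. Consequently,

$$
\begin{aligned}
\mathbb E\|\Pi^\perp\bar s\|^2+\mathbb E\|\Pi^\perp(\mathbf s-\bar s)\|^2&=\bar d^{\,2}-2\mathbb E\langle\Pi^\perp\bar s,h\rangle\\
&=\bar d^{\,2}+2\mathbb E\|\Pi^\perp h\|^2-2\mathbb E\langle\Pi^\perp\mathbf s,h\rangle\\
&\le\frac{\bar d^{\,2}}{1-\theta}+k\,\mathbb E\|\Pi^\perp h\|^2,
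\end{aligned}
$$

where we used $2xy\le\frac{\theta}{1-\theta}x^2+\frac{1-\theta}{\theta}y^2$. In the same way,

$$T=\mathbb E\langle\Pi(\mathbf s-\bar s),X_u/u-\bar s\rangle=\mathbb E\langle\Pi h,X_u/u-\bar s\rangle=\mathbb E\|\Pi h\|^2+u^{-1}\mathbb E\langle h,\Pi B_u\rangle.$$

We insert these relations in (11), note that $1+u^2\le k$, and apply the Cauchy–Schwarz inequality conditionally on $M$. This leads to

$$r(u)\le\sum_m\mu_m\left[kG_m(u)+(1+u^2)\sqrt{D_mG_m(u)/u}\right]. \tag{13}$$

*A bound in terms of $K_m$.* Since (13) deteriorates near zero, we use another argument at time $\tau$. Set $\zeta=B_\tau/\sqrt\tau$, $v_m=\sqrt\tau\,\Pi_m^\perp\mathbf s$ and $V_m=\|\Pi_m\zeta\|^2-D_m$. The equality $\mathbb E\|\Pi_{M_\tau}^\perp X_\tau\|^2=\mathbb E\|\Pi_M^\perp X_\tau\|^2$ reads

$$\mathbb E\left[\|v_{M_\tau}\|^2+2\langle v_{M_\tau},\zeta\rangle-V_{M_\tau}\right]=\tau\bar d^{\,2}.$$

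Combined with (11), it gives $(1-\theta)\tau\,r(\tau)=\mathbb E\,\Xi_{M_\tau}$, where

$$\Xi_m=cV_m-2\langle v_m,\zeta\rangle-\theta\|v_m\|^2,\qquad c=1+(1-\theta)\tau^2<1/\theta.$$

For fixed $m$ and given $\mathbf s$, the variables $V_m$ and $\langle v_m,\zeta\rangle$ are independent. The Gaussian and chi-square Laplace transforms show that

$$\log\mathbb E\,e^{\lambda\Xi_m}\le\frac{c^2\lambda^2D_m}{1-2c\lambda}\qquad\text{for }0<\lambda\le\theta/2.$$

The law of $(\mathbf s,\zeta)$ given $M_\tau=m$ has density $\mathbb P[M=m\,|\,X_\tau]/\mu_m$ with respect to its unconditional law, hence divergence $K_m(\tau)$. The variational formula for relative entropy, applied with $1/\lambda=2/\theta+y$ and $y>0$, implies that

$$\mathbb E[\Xi_m\,|\,M_\tau=m]\le(2/\theta+y)K_m(\tau)+c^2D_m/y.$$

Optimizing in $y$ and multiplying by $1+\theta$, we obtain

$$(1-\theta^2)\tau\,r(\tau)\le\sum_m\mu_m\left[2kK_m(\tau)+2(1+\theta)c\sqrt{D_mK_m(\tau)}\right]. \tag{14}$$

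*Choosing the time at random.* Let $U$ be an independent variable with distribution

$$\frac{(1-\theta^2)\tau\,\delta_\tau+\mathbb 1_{[\tau,1]}(u)\,du}{1-\tau\theta^2}.$$

We add (14) to the integral of (13) over $[\tau,1]$. By (12) and the Cauchy–Schwarz inequality,

$$(1-\tau\theta^2)\,\mathbb E\,r(U)\le\sum_m\mu_m\left[2kK_m(1)+A\sqrt{D_mK_m(1)}\right],$$

where, since $\tau\le1/10$,

$$A^2=4(1+\theta)^2c^2+2\int_\tau^1\frac{(1+u^2)^2}{u}\,du\le4(1+\theta)^2+0.17+2\log\frac1\tau+\frac52.$$

This is at most $4(1+\theta)^2+2\log(4/\tau)$. With $a$ and $b$ given by (7), we conclude that

$$(1-\theta)\,\mathbb E\|\hat s_{M_U}-\mathbf s\|^2\le\bar d^{\,2}+(1-\theta)\bar D+bH(M)+a\sum_m\mu_m\sqrt{D_m\log(1/\mu_m)}.$$

For $D_m>0$, let $y_m=\log(1+e^{-x_m}/\mu_m)$. Then $\log(1/\mu_m)\le x_m+y_m$ and $\sum\mu_my_m\le\Sigma$. Moreover,

$$a\sqrt{D_m(x_m+y_m)}\le a\sqrt{D_mx_m}+(\kappa+\theta-2)D_m+\frac{a^2y_m}{4(\kappa+\theta-2)}.$$

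As $M_U$ is distributed as $M$, it follows from (10) that

$$\mathbb E\left[(1-\theta)\|\hat s_{M_U}-\mathbf s\|^2+b\,g_{M_U}\right]\le\mathbb E\,\Gamma(M,\mathbf s). \tag{15}$$

*Removing the prior.* As $\hat m$ ranges over the randomized rules with values in $\mathcal M_N$, the vectors

$$\left(\mathbb E_s\left[(1-\theta)\|\hat s_{\hat m}-s\|^2+b\,g_{\hat m}\right]-\Gamma(m,s)\right)_{(m,s)\in\mathcal M_N\times F_N}$$

form a convex set. One of them has all its coordinates smaller than $1/N$, for otherwise a separating hyperplane would provide a prior contradicting (15). Let $w_m^N(Y)$ be the probability that the corresponding rule selects $m$.

Along a subsequence, each $w_m^N$ converges weakly in $L^2(\mathbb P_0)$ to some $w_m\ge0$, and $\sum_mw_m\le1$. The bound at $s=0$ shows that $\sum_mg_m\mathbb E_0w_m^N$ is bounded in $N$. No mass is therefore lost in the limit, and $\sum_mw_m=1$ almost surely.

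Finally, $\|\hat s_m-s\|^2\,d\mathbb P_s/d\mathbb P_0$ belongs to $L^2(\mathbb P_0)$, so that each term $\mathbb E_s[w_m^N\|\hat s_m-s\|^2]$ converges. By Fatou's lemma for the sum over $m$, the rule with probabilities $w_m(Y)$ satisfies the bound $\Gamma(m,s)$ on $\mathcal M\times F$. □

### 4.3 Proof of Theorem 2

Set

$$q=\frac{1-\theta^2}{\theta}=\frac{b^*}2=\frac6\omega,\qquad\beta=\frac\theta{1+\theta}.$$

Let $T_m$ be the lattice generated by an orthonormal basis of $S_m$, and $t_m(s)$ a point of $T_m$ nearest to $\Pi_ms$. Then $\|\Pi_ms-t_m(s)\|^2\le D_m/4$. For $j=(m,t)$ with $t\in T_m$, define

$$c_j=\gamma(\hat s_m)+(1+\omega)\|\hat s_m-t\|^2=\gamma(t)+\omega\|\hat s_m-t\|^2.$$

If $j\ne j'$, then $c_j-c_{j'}$ is a nonconstant polynomial in finitely many Gaussian variables. Ties in (8) therefore have probability zero.

The main step is the following proposition.

**Proposition 1** *Given a prior, let $X=t_M(\mathbf s)$ and $J=(M,X)$. Let $\hat J=(\hat M,\hat X)$ be a function of $Y$ which has the same distribution as $J$ and satisfies $\mathbb E\,c_{\hat J}\le\mathbb E\,c_J$. Then*

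$$(1-\theta)\,\mathbb E\left[\|\hat s_{\hat M}-\mathbf s\|^2+\theta\|\hat s_{\hat M}-\hat X\|^2\right]\le\bar d^{\,2}+A_\theta\bar D+b^*H(M).$$

*Proof* Given $\hat J=j$, draw $\mathbf s'$ from the law of $\mathbf s$ given $J=j$, independently of everything else. Then $(\hat J,\mathbf s')$ is distributed as $(J,\mathbf s)$. Set

$$Y_\beta=\beta\mathbf s+\xi,\qquad\eta=Y_\beta-\beta\mathbf s'.$$

Let $p$ be the density of $Y_\beta$ and $\varphi$ the standard Gaussian density. Let $\Delta$ be the expected divergence, with respect to $\varphi$, of the law of $\eta$ given $(\hat J,\mathbf s')$. It is finite, because each of these conditional densities is bounded by a multiple of a translate of $p$.

We apply Lemma 2 of the Appendix conditionally on $(\hat J,\mathbf s')$. After enlarging the probability space, we can write

$$\eta=\xi'+\delta,\qquad\mathbb E\|\delta\|^2\le2\Delta,$$

where $\xi'$ is standard Gaussian and independent of $(\hat J,\mathbf s')$. Moreover, the expected divergence of the conditional law of $\xi'-\theta\delta$ with respect to $\varphi$ is at most $\theta^2\Delta$.

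*Step 1: an entropy inequality.* Let $Y'=\beta\mathbf s'+\xi'-\theta\delta$. We claim that

$$2\mathbb E\langle\mathbf s',\delta\rangle+q\,\mathbb E\|\delta\|^2\le\frac2\theta H(\hat J\,|\,Y'). \tag{16}$$

The random function $f(x)=\log[p(\beta\mathbf s'+x)/\varphi(x)]$ is the logarithm of a finite sum of exponentials of affine functions. It is therefore convex and Lipschitz, and

$$(1+\theta)\left[f(\xi')-f(\eta)\right]\le f(\xi'-\theta\delta)-f(\eta). \tag{17}$$

Both $\beta\mathbf s'+\xi'$ and $\beta\mathbf s'+\eta$ have density $p$. They give the same expectation to $\log p$ and to $\|\cdot\|^2$, whence

$$\mathbb E[f(\xi')-f(\eta)]=\tfrac12\mathbb E\left[\|\xi'\|^2-\|\eta\|^2\right]=\beta\,\mathbb E\langle\mathbf s',\delta\rangle.$$

For the right-hand side of (17), observe that a vector $\chi$ with conditional density $\psi$ given $(\hat J,\mathbf s')$ satisfies

$$\mathbb E f(\chi)=\mathbb E\,\mathcal K(\psi,\varphi)-\mathbb E\,\mathcal K\big(\psi,p(\beta\mathbf s'+\cdot)\big).$$

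The last expectation is at least the mutual information between $(\hat J,\mathbf s')$ and $\beta\mathbf s'+\chi$, with equality when $\beta\mathbf s'+\chi$ has density $p$. Since $\mathbf s'$ and $Y_\beta$ are independent given $\hat J$, we get

$$\mathbb E f(\eta)=\Delta-I(\hat J;Y_\beta)\ge\Delta-H(\hat J),\qquad\mathbb E f(\xi'-\theta\delta)\le\theta^2\Delta-I(\hat J;Y').$$

Taking expectations in (17) now yields

$$\theta\,\mathbb E\langle\mathbf s',\delta\rangle\le H(\hat J\,|\,Y')-(1-\theta^2)\Delta,$$

and (16) follows from $\mathbb E\|\delta\|^2\le2\Delta$.

*Step 2: using the criterion.* From now on $\Pi=\Pi_{\hat M}$, and

$$z=\hat s_{\hat M}-\hat X,\qquad r=\Pi\mathbf s'-\hat X,\qquad\zeta=\Pi\xi'+\beta r,\qquad Q=\mathbb E\langle\mathbf s,X-\hat X\rangle.$$

The equalities in distribution imply that

$$\mathbb E\|r\|^2\le\frac{\bar D}4,\qquad\mathbb E\|\zeta\|^2\le\frac{17\bar D}{16},\qquad\mathbb E\|\hat X-\mathbf s\|^2\le\bar d^{\,2}+\frac{\bar D}4+2Q.$$

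The assumption $\mathbb E\,c_{\hat J}\le\mathbb E\,c_J$ gives

$$2Q\le2\mathbb E\langle\xi,\hat X\rangle-\omega\,\mathbb E\|z\|^2+5\omega\bar D/4.$$

Furthermore, $\mathbb E\langle\delta,\hat X\rangle=\mathbb E\langle\eta,\hat X\rangle=\mathbb E\langle\xi,\hat X\rangle-\beta Q$. As $1-\beta=1/(1+\theta)$, we deduce that

$$2Q\le(1+\theta)\left[2\mathbb E\langle\delta,\hat X\rangle-\omega\,\mathbb E\|z\|^2+5\omega\bar D/4\right].$$

The vector $w=\zeta+\Pi\delta=\Pi\eta+\beta r$ is equal to $z+(1-\beta)(\hat X-\Pi\mathbf s)$. Hence

$$\|\hat s_{\hat M}-\mathbf s\|^2+\theta\|z\|^2=\|\hat X-\mathbf s\|^2+(1+\theta)\left[2\langle z,w\rangle-\|z\|^2\right].$$

Let $R$ be the expectation of the left-hand side. Since $2\langle z,w\rangle-\omega\|z\|^2\le\|w\|^2/\omega$ and $\omega=6/q$,

$$R\le\bar d^{\,2}+\frac{\bar D}4+(1+\theta)\left[2\mathbb E\langle\delta,\hat X\rangle+\frac q3\mathbb E\left(\|\zeta\|^2+\|\Pi\delta\|^2\right)+\frac{15\bar D}{2q}\right]. \tag{18}$$

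We now write $\hat X=\mathbf s'-\Pi^\perp\mathbf s'-r$ and use (16), together with

$$-2\langle\delta,\Pi^\perp\mathbf s'\rangle\le q\|\Pi^\perp\delta\|^2+\frac1q\|\Pi^\perp\mathbf s'\|^2,\qquad-2\langle\delta,r\rangle\le\frac q3\|\Pi\delta\|^2+\frac3q\|r\|^2.$$

This gives

$$2\mathbb E\langle\delta,\hat X\rangle\le\frac2\theta H(\hat J\,|\,Y')+\frac{\bar d^{\,2}}q+\frac{3\bar D}{4q}-\frac{2q}3\mathbb E\|\Pi\delta\|^2. \tag{19}$$

*Step 3: bounding the conditional entropy.* Set $\alpha=q\theta/6$ and $\Lambda=1+\beta^{-1}\sqrt{2\pi/\alpha}$. Comparing a sum with an integral in each coordinate, we see that

$$\sum_{t\in T_m}\Lambda^{-D_m}e^{-\alpha\|y-\beta t\|^2/2}\le1\qquad\text{for all }y\in S_m.$$

We bound $H(\hat X\,|\,\hat M,Y')$ by the cross-entropy relative to these subprobabilities, taken at $y=\Pi Y'$. Since $\Pi Y'-\beta\hat X=\zeta-\theta\Pi\delta$,

$$H(\hat J\,|\,Y')\le H(M)+\bar D\log\Lambda+\alpha\,\mathbb E\left(\|\zeta\|^2+\|\Pi\delta\|^2\right). \tag{20}$$

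When (19) and (20) are inserted in (18), the terms in $\|\Pi\delta\|^2$ cancel. Multiplying by $1-\theta$ and using $1-\theta^2=q\theta$, we obtain

$$(1-\theta)R\le\bar d^{\,2}+2qH(M)+\bar D\left[\frac{1-\theta}4+\frac{17q^2\theta}{24}+\frac{33\theta}4+2q\log\Lambda\right].$$

Since $1-\theta\le q$ and $q\theta\le1$, the first two terms of the bracket add up to at most $q$. With $\sigma=1-\theta^2$ we also have $\Lambda\le14/(\theta\sqrt\sigma)$. The product of the bracket by $\theta$ is therefore at most

$$\frac{33}4\theta^2+\sigma(1+2\log14)+\sigma\log\frac1\sigma+2\log\frac1\theta\le\frac{33}4+\frac1e+2\log\frac1\theta\le\theta A_\theta.\qquad\square$$

*A penalty for the finite problem.* Let $\Theta=\mathcal M_N\times F_N$ and $\mathcal J_N=\{(m,t_m(s))\,|\,(m,s)\in\Theta\}$. For $v\in\mathbb R^{\mathcal J_N}$, let $\hat J_v=(\hat m,\hat t)$ minimize $c_j+v_j$ over $\mathcal J_N$, and set

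$$\mathcal E_v(m,s)=\mathbb E_s\left[(1-\theta)\left(\|\hat s_{\hat m}-s\|^2+\theta\|\hat s_{\hat m}-\hat t\|^2\right)+b^*g_{\hat m}\right]-\Gamma(m,s).$$

In the absence of ties, dominated convergence shows that $\mathcal E_v$ is continuous in $v$. For a prior $\pi$, define

$$\Phi(\pi,v)=\mathbb E\left[\min_j(c_j+v_j)-v_J\right].$$

This function is continuous. In $v$, it is concave, invariant under the addition of a constant, and differentiable, with

$$\partial\Phi/\partial v_j=\mathbb P[\hat J_v=j]-\mathbb P[J=j].$$

Fix $0<\epsilon<1/|\Theta|$ and consider only the priors whose masses are all at least $\epsilon$. If $\min_jv_j=0$, then

$$\Phi(\pi,v)-\Phi(\pi,0)\le C-\epsilon\max_jv_j,\qquad C=\max_{s\in F_N}\mathbb E_s\left[\max_jc_j-\min_jc_j\right].$$

The global maximum of $\Phi(\pi,\cdot)$ is thus attained in the cube $[0,C/\epsilon]^{\mathcal J_N}$.

By Kakutani's fixed point theorem, there is a pair $(\pi,v)$ such that $v$ maximizes $\Phi(\pi,\cdot)$ over this cube and $\pi$ maximizes the linear function $\sum_\Theta\pi\,\mathcal E_v$ over the priors under consideration. The gradient of $\Phi(\pi,\cdot)$ vanishes at $v$, so that $\hat J_v$ is distributed as $J$. Taking expectations in $c_{\hat J_v}+v_{\hat J_v}\le c_J+v_J$, we get $\mathbb E\,c_{\hat J_v}\le\mathbb E\,c_J$.

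Proposition 1 and (10) then imply that $\sum_\Theta\pi\,\mathcal E_v\le0$. By the maximality of $\pi$, and since $\mathcal E_v\ge-\Gamma$,

$$(1-\epsilon|\Theta|)\max_\Theta\mathcal E_v\le\epsilon\sum_\Theta\Gamma.$$

Choosing $\epsilon$ small enough, we obtain a vector $v^N$ such that $\mathcal E_{v^N}\le1/N$ on $\Theta$.

*Passing to the limit.* Let $\hat J_N=(\hat m_N,\hat t_N)$ be the rule associated with $v^N$. The bound at $s=0$ shows that $\mathbb E_0\,g_{\hat m_N}$ and $\mathbb E_0\|\hat t_N\|^2$ are bounded in $N$. The laws of $\hat J_N$ under $\mathbb P_0$ are therefore tight on the discrete set of all pairs $(m,t)$ with $t\in T_m$. Along a subsequence, $\mathbb P_0[\hat J_N=j]\to\nu_j$ for all $j$, with $\sum_j\nu_j=1$.

Let $\mathcal J=\{j\,|\,\nu_j>0\}$, pick $j_0\in\mathcal J$ and normalize $v^N$ by $v_{j_0}^N=0$. For each $j\in\mathcal J$, the sequence $v_j^N$ is bounded, since otherwise $\nu_j$ or $\nu_{j_0}$ would vanish. Along a further subsequence it converges, and we call its limit $\operatorname{pen}(j)$.

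Let $\Omega_j$ be the event that $j$ minimizes (8) over $\mathcal J$. Then $\limsup_N\mathbb 1_{\{\hat J_N=j\}}\le\mathbb 1_{\Omega_j}$, whence $\mathbb P_0[\Omega_j]\ge\nu_j$. The events $\Omega_j$ are almost surely disjoint, so that $\mathbb P_0[\Omega_j]=\nu_j$ and the minimizer exists and is unique almost surely. It also follows that $\mathbb 1_{\{\hat J_N=j\}}\to\mathbb 1_{\Omega_j}$ in probability. These conclusions hold under every $\mathbb P_s$, by equivalence with $\mathbb P_0$. Fatou's lemma gives the bound $\Gamma(m,s)$ on $\mathcal M\times F$, which proves (9). □

### 4.4 Proof of Theorem 3

We use a spike just below the detection threshold, as in Donoho, Johnstone, Hoch and Stern [10]. Set

$$h=\sqrt{2\log N}-(\log N)^{1/4},$$

and recall that the maximum of $N$ independent standard Gaussian variables is $\sqrt{2\log N}+o_P(1)$. Let $e_0,\dots,e_N$ be orthonormal. For $1\le m\le N$, let $S_m$ be spanned by $Ne_0+(h/\theta)e_m$ and let $s_m=Ne_0+he_m$. Then

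$$d^2(s_m,S_m)\le h^2(\theta^{-1}-1)^2,\qquad d^2(s_m,S_k)=h^2(1+\theta^{-2})-o(1)\quad\text{for }k\ne m.$$

We may assume that all the coordinates $Y(e_k)$ are observed, since this can only help the statistician. To an estimator with values in the union of the models we associate an index $\hat m$ such that $\tilde s\in S_{\hat m}$. The average of $\mathbb P_{s_m}[\hat m=m]$ over $m$ is largest for the maximum likelihood rule $\operatorname{argmax}_{k\ge1}Y(e_k)$. For this rule it tends to zero, by the choice of $h$. Therefore

$$\mathcal R_\theta(\tilde s)\ge h^2\left[(1-\theta)(1+\theta^{-2})-(\theta^{-1}-1)^2-o(1)\right]=h^2\left[\theta^{-1}-\theta-o(1)\right].\qquad\square$$

### 4.5 Proof of Theorem 4

We build two families of models such that each model has a signal for which it competes with the whole of the other family. Keep the same $h$ and set

$$\rho=\frac h{\min(\theta,1/2)},\qquad\ell^2=\rho^2-2\rho h\ge0.$$

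Let $e_0,e_+,e'_+,e_-,e'_-,f_1,\dots,f_N$ be an orthonormal basis of $\mathbb H$, and write $Z=\langle\xi,\cdot\rangle$ with $\xi$ standard Gaussian. For $\sigma\in\{+,-\}$ and $1\le j\le N$, put $s_{\sigma,j}=N^2(e_\sigma+je'_\sigma)$, and let $S_{\sigma,j}$ be spanned by the three orthogonal vectors

$$s_{\sigma,j}+\ell e_0,\qquad N^2e_{-\sigma}+\rho f_j,\qquad e'_{-\sigma}.$$

Given the penalty, let $m_0=(\sigma,j)$ be an index at which it is largest, and take $s=s_{\sigma,j}$. With $r_m=\Pi_m^\perp s$, the contrast $\gamma(\hat s_m)$ is equal, up to a term which does not depend on $m$, to

$$C_m=\|r_m\|^2+2\langle\xi,r_m\rangle-\|\Pi_m\xi\|^2.$$

On the one hand, $\|r_{m_0}\|^2=\ell^2-o(1)$, so that $C_{m_0}\ge\ell^2-O_P(h)$. On the other hand,

$$r_{-\sigma,k}=\frac{N^2\rho}{N^4+\rho^2}\left(\rho e_\sigma-N^2f_k\right),\qquad\|r_{-\sigma,k}\|^2=\rho^2-o(1),$$

and consequently

$$\min_kC_{-\sigma,k}\le\rho^2-2\rho\sqrt{2\log N}+o_P(h)=\ell^2-2\rho(\log N)^{1/4}+o_P(h).$$

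These estimates are uniform in $m_0$. As $m_0$ has the largest penalty, it is selected with probability tending to zero.

Finally, for $k\ne j$, projecting onto the plane spanned by $e_\sigma$ and $e'_\sigma$ shows that

$$d(s,S_{\sigma,k})\ge\frac{N^2|j-k|}{\sqrt{1+k^2}}\ge\frac N2.$$

Every model other than $S_{m_0}$ is thus at squared distance at least $\rho^2-o(1)$ from $s$. Hence

$$\mathcal R_\theta(\hat s_{\hat m})\ge(1-\theta)\rho^2-\ell^2-o(h^2)=2\rho h-\theta\rho^2-o(h^2)=(b_0-o(1))\log N.\qquad\square$$

## Appendix

The first lemma is the formula of Verdú [16].

**Lemma 1** *Let $\nu$ and $\nu'$ be finitely supported distributions on a Euclidean space, and let $X_u=u\mathbf s+B_u$, where $B$ is a standard Brownian motion independent of $\mathbf s$. When $\mathbf s$ has distribution $\nu$, denote by $\nu_u$ the law of $X_u$ and set $\psi_\nu(u,x)=\mathbb E[\mathbf s\,|\,X_u=x]$. Then*

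$$\mathcal K(\nu_u,\nu'_u)=\frac12\int_0^u\!\!\int\|\psi_\nu(v,x)-\psi_{\nu'}(v,x)\|^2\,d\nu_v(x)\,dv.$$

*Proof* In its own filtration, $X$ is a diffusion with unit diffusion coefficient and bounded drift $\psi_\nu$ or $\psi_{\nu'}$. By Girsanov's theorem, the right-hand side is the divergence between the two laws of the path on $[0,u]$. Their likelihood ratio is a function of $X_u$ only, so this divergence is equal to the left-hand side. □

The second lemma is a consequence of Föllmer's representation of relative entropy, for which we refer to Lehec [13].

**Lemma 2** *Let $P$ be a distribution on a Euclidean space whose divergence $\Delta$ with respect to the standard Gaussian law is finite. There exists a random pair $(\xi',\delta)$ such that $\xi'$ is standard Gaussian, $\xi'+\delta$ has law $P$ and $\mathbb E\|\delta\|^2\le2\Delta$. Moreover, for every real $\lambda$, the law of $\xi'+\lambda\delta$ has divergence at most $\lambda^2\Delta$ with respect to the standard Gaussian law.*

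*Proof* By Theorem 2 and Lemma 10 of [13], there are a Brownian motion $B$ and an adapted process $v$, on some filtered space, such that $B_1+\int_0^1v_u\,du$ has law $P$ and $\mathbb E\int_0^1\|v_u\|^2du=2\Delta$. Take $\xi'=B_1$ and $\delta=\int_0^1v_u\,du$. By Proposition 1 of [13], adding an adapted drift to $B$ produces a divergence at most equal to half the expected energy of the drift. It remains to apply this to $\lambda v$. □

## References

1. Arlot, S.: Minimal penalties and the slope heuristics: a survey. *J. Soc. Fr. Stat.* **160**(3), 1–106 (2019)
2. Aurenhammer, F., Hoffmann, F., Aronov, B.: Minkowski-type theorems and least-squares clustering. *Algorithmica* **20**, 61–76 (1998)
3. Baraud, Y., Giraud, C., Huet, S.: Gaussian model selection with an unknown variance. *Ann. Statist.* **37**, 630–672 (2009)
4. Bellec, P.C.: Optimal bounds for aggregation of affine estimators. *Ann. Statist.* **46**, 30–59 (2018)
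5. Birgé, L., Massart, P.: Gaussian model selection. *J. Eur. Math. Soc.* **3**, 203–268 (2001)
6. Birgé, L., Massart, P.: Minimal penalties for Gaussian model selection. *Probab. Theory Relat. Fields* **138**, 33–73 (2007)
7. Catoni, O.: *Statistical Learning Theory and Stochastic Optimization*. Lecture Notes in Mathematics, Vol. 1851. Springer, Berlin (2004)
8. Chen, W.-K.: A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351 (2023)
9. Dalalyan, A.S., Salmon, J.: Sharp oracle inequalities for aggregation of affine estimators. *Ann. Statist.* **40**, 2327–2355 (2012)
10. Donoho, D.L., Johnstone, I.M., Hoch, J.C., Stern, A.S.: Maximum entropy and the nearly black object. *J. R. Statist. Soc. B* **54**, 41–81 (1992)
11. García Trillos, N., Sen, B.: A new perspective on denoising based on optimal transport. arXiv:2312.08135 (2023)
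12. Guo, D., Shamai, S., Verdú, S.: Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* **51**, 1261–1282 (2005)
13. Lehec, J.: Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* **49**, 885–899 (2013). Statements are numbered as in arXiv:1006.3028
14. Leung, G., Barron, A.R.: Information theory and mixing least-squares regressions. *IEEE Trans. Inf. Theory* **52**, 3396–3410 (2006)
15. Rigollet, P., Tsybakov, A.B.: Sparse estimation by exponential weighting. *Statist. Sci.* **27**, 558–575 (2012)
16. Verdú, S.: Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory* **56**, 3712–3720 (2010)
17. Yang, Y.: Mixing strategies for density estimation. *Ann. Statist.* **28**, 75–87 (2000)
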